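\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\intercal}
\newcommand{\ab}{{\alpha\beta}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\exc}{exc}

\title{A Tight Convex Relaxation of Low Rank $k$-Means\\ For Matrix-Valued Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

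\begin{abstract}
Matrix-valued observations with low rank means can be clustered by low rank $k$-means, which is nonconvex, or by the convex model of M.~Lin and Y.~Zhang (arXiv:2412.17328), whose recovery guarantee does not benefit from the low rank. In this paper, we construct a hierarchy of semidefinite relaxations of low rank $k$-means and prove that it is tight under optimal separation. Consider $n$ Gaussian observations of size $d_1\times d_2$, $d_1\ge d_2$, with a fixed number of balanced clusters and a fixed rank. Level $\ell\le n/\log^2(ed_2)$ returns the true partition, without rounding, once the squared separation exceeds both an explicit cutoff and a constant times $\sigma^2\sqrt{d_1d_2/(n\ell)}$. The cutoff, including its constant, is that of an oracle who knows the row space of the means. The second requirement matches the lower bound for polynomials of degree $\ell$. The last level attains the minimax separation up to a constant in all dimensions, and attains it exactly when $d_2=o(n\log n)$. No condition is imposed on the singular values of the means. In high dimensions, a relaxation of polynomial size recovers every label at separations where all methods based on pairwise inner products are barely better than guessing.
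\end{abstract}

\section{Introduction}
Many clustering methods, $k$-means among them, minimize a nonconvex objective, and their output depends on how they are started. Convex formulations remove this dependence. Two families are in common use: sum-of-norms clustering \cite{hocking,lindsten,sun}, and the semidefinite relaxation of $k$-means due to Peng and Wei \cite{pengwei}. Both were designed for vectors. When each observation is a matrix and the cluster means have low rank, vectorization discards this structure.

Two approaches keep it. Lyu and Xia \cite{lyuxia} proposed a low rank version of Lloyd's algorithm with a spectral initialization. They noted that a convex relaxation did not seem readily available, particularly for more than two clusters. Lin and Zhang \cite{linzhang} then proposed low rank convex clustering (lrCC), which adds nuclear norm penalties to the sum-of-norms objective, as a convex relaxation of low rank $k$-means. However, the nuclear norm only makes their sufficient condition for exact recovery more restrictive. This leaves open the question behind their work: can a convex model use the low rank to cluster as well as any other method?

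We answer this question with the following model for observations $A_1,\dots,A_n\in\R^{d_1\times d_2}$, where $d_1\ge d_2$ and $d:=d_1d_2$:
\begin{equation}\label{model}
\begin{aligned}
\max_{Z,P,W}\quad &\Phi(Z,W):=\sum_{i,j=1}^n\tr(A_iW_{ij}A_j^\T)-\gamma_1\tr Z-\gamma_2\tr W\\
\text{s.t.}\quad & Z\one=\one,\quad \sum_{j=1}^nW_{ij}=P,\quad 0\preceq W_{ij}\preceq Z_{ij}I\quad (i,j\in[n]),\\
& W\preceq Z\otimes I,\quad W\in\mathcal C_\ell .
\end{aligned}
\end{equation}
Here $Z\in\R^{n\times n}$, $P\in\R^{d_2\times d_2}$, and $W\in\R^{nd_2\times nd_2}$ are symmetric, and each $d_2\times d_2$ block $W_{ij}$ of $W$ is also symmetric. The penalty parameters $\gamma_1,\gamma_2>0$ and the level $\ell\in[d_2]$ are given. We call $X_i:=\sum_jA_jW_{ij}$ the centroid of $A_i$.

To define $\mathcal C_\ell$, let $\Sym^\ell$ be the space of symmetric tensors in $(\R^{d_2})^{\otimes\ell}$. For a matrix $Y$ acting on $\R^n\otimes\R^{d_2}$, let $Y^{(t)}$ act on $\R^n\otimes(\R^{d_2})^{\otimes \ell}$ by applying $Y$ to $\R^n$ and the $t$-th copy of $\R^{d_2}$. Then $W\in\mathcal C_\ell$ means that, for some finite family $\Psi\subset\R^n\otimes\Sym^\ell$,
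\begin{equation}\label{eq:cone}
\langle Y,W\rangle=\sum_{\psi\in\Psi}\langle\psi,Y^{(1)}\psi\rangle\quad\text{for all }Y.
\end{equation}
Equivalently, $W$ is a partial trace of a positive semidefinite matrix on $\R^n\otimes\Sym^\ell$. This is the symmetric extension constraint of Doherty, Parrilo, and Spedalieri \cite{dps}. It implies $W\succeq0$, and for $\ell=1$ it says nothing more. Thus \eqref{model} is a semidefinite program with matrices of order at most $n\binom{d_2+\ell-1}{\ell}$, which is polynomial for each fixed $\ell$.

The model can be read in two ways. First, it is a matrix-valued version of the relaxation in \cite{pengwei}: its constraints are products of the constraints on a membership matrix $Z$ with the constraints $0\preceq P\preceq I$ on a projection. Second, it relaxes a penalized low rank $k$-means problem. Given a partition into $K'$ clusters, let $Z$ be the projection onto the vectors that are constant on clusters, let $P$ be any projection, and put $W=Z\otimes P$. This point is feasible, since $\sum_aZ\otimes(v_av_a^\T)^{\otimes\ell}$ extends $W$ when $P=\sum_av_av_a^\T$ with orthonormal $v_a$. Its centroids are the best cluster centers whose rows lie in the range of $P$, and
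\begin{equation}\label{eq:kmeans}
\sum_{i=1}^n\|A_i\|_F^2-\Phi(Z,W)=\sum_{i=1}^n\|A_i-X_i\|_F^2+\gamma_1K'+\gamma_2K'\rank P .
\end{equation}
As in lrCC, $\gamma_1$ promotes few clusters and $\gamma_2$ promotes low rank. We measure rank by the dimension $r$ of the joint row space of the centers. Centers of ranks $r_1,\dots,r_K$, as in \cite{lyuxia,linzhang}, have $r\le r_1+\dots+r_K$.

Earlier theory falls into two groups: recovery guarantees for Gaussian mixtures, and trade-offs between signal and running time. For the first, take unit noise variance, a fixed number of balanced clusters, and a minimum distance $\Delta$ between the means. With uniform weights, the condition of \cite{linzhang} requires the cluster averages to be farther apart than the cluster diameters, which amounts to $\Delta^2\gtrsim d$. For vectors in $\R^d$, the exact recovery cutoff has order $\log n+\sqrt{d\log n/n}$. It was found by Ndaoud \cite{ndaoud} for two clusters and by Chen and Yang \cite{chenyang} for more, and the relaxation of \cite{pengwei} attains it; see \cite{chenyang26} for a recent refinement. For low rank means, \cite{lyuxia} obtains the optimal misclassification rate $e^{-(1-o(1))\Delta^2/8}$. That result needs $\Delta^2\gg 1+d_1/n$, depends on a condition number of the means, and uses lower bounds on singular values for the initialization. Guarantees in terms of separation alone are known for spectral methods in the tensor block model \cite{zhouchen}.

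For the second group, \cite{lyuxia,lyuxia2} give evidence of a computational barrier at $\Delta^2\asymp\sqrt{d/n}$. This is the barrier of tensor principal component analysis (PCA), where it is reached by a sum-of-squares relaxation \cite{hss}. There, more running time tolerates a weaker signal \cite{wem}, with no logarithmic loss \cite{kotharixu,li}, in agreement with low-degree lower bounds \cite{kwb}. Lancien \cite{lancien} showed that, for fixed $\ell$, symmetric extension reduces the mean width of the set of bipartite states by a factor $\sqrt\ell$. Our dependence on $\ell$ is the one these works suggest. They concern detection, norm bounds, or estimation of a spike, whereas we must show that the optimizer of a relaxation is exactly a partition.

Our contributions are three-fold.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item We prove a finite sample theorem under which \eqref{model} is tight and recovers the true clusters. It holds for any number of clusters and any level, with no condition on the singular values of the means.
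\item For fixed $K$ and $r$, we determine the minimax separation for exact recovery in the low rank mixture model. We obtain its order in all dimensions and its exact constant when $d_2=o(n\log n)$.
\item We show that level $\ell$ matches the lower bound for polynomials of degree $\ell$. Levels of polynomial size succeed where no method based on the Gram matrix does much better than chance.
\end{enumerate}

Section~\ref{sec:recovery} contains the recovery guarantees, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:conclusion} the conclusion. The appendices supply the supporting proofs.

\medskip
\noindent{\bf Notation.} We write $[n]=\{1,\dots,n\}$ and $\one$ for the all-ones vector. The Euclidean norm is $\|\cdot\|$, and the spectral, Frobenius, and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$. We set $\langle X,Y\rangle=\tr(X^\T Y)$. Vertical and horizontal concatenation are written $[X;Y]$ and $[X,Y]$. All projections are orthogonal, and $\Pi^\perp=I-\Pi$. A symmetric matrix $T$ has positive and negative parts $T_\pm\succeq0$, with $T=T_+-T_-$. The letter $C$ denotes an absolute constant whose value may change, and $x\lesssim y$ means $x\le Cy$. We use two standard Gaussian facts \cite{vershynin}. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$. A standard Gaussian $p\times q$ matrix has expected spectral norm at most $\sqrt p+\sqrt q$.

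\section{Guarantees for Cluster Recovery}\label{sec:recovery}
We first give a finite sample guarantee for \eqref{model}, and then derive its consequences as the sample size grows. We work in the low rank mixture model
\begin{equation}\label{eq:lrmm}
A_i=M_{s_i}+E_i,\quad i\in[n],\qquad \rank[M_1;\cdots;M_K]\le r .
\end{equation}
Here $K\ge2$, $r\in[d_2]$, the labels $s_i\in[K]$ are fixed, and all entries of the $E_i$ are independent $N(0,\sigma^2)$ variables. Cluster $\I_\alpha:=\{i\mid s_i=\alpha\}$ has size $n_\alpha\ge1$ and sample average $\bar A_\alpha$. The true membership matrix $Z^*$ has $Z^*_{ij}=1/n_\alpha$ if $i,j\in\I_\alpha$, and $Z^*_{ij}=0$ if $s_i\ne s_j$.

\subsection{Exact Cluster Recovery for Finite Samples}
The following theorem is our main result. Its proof is given in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Let $A_1,\dots,A_n$ follow \eqref{eq:lrmm}. We apply \eqref{model} with $\ell\in[d_2]$ and $\gamma_2=\sigma^2d_1+\mu$, and we define
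\begin{gather*}
\Delta_\ab:=\|M_\alpha-M_\beta\|_F,\quad h_\ab:=\frac1{n_\alpha}+\frac1{n_\beta},\quad
\bar\Delta_\ab^2:=4\sigma^2\bigg(1+\sqrt{1+\frac{rd_1h_\ab}{2\log n}}\bigg)\log n,\\
\omega_\ell:=K\Big(rn+d_2\log\frac{ed_2}{\ell}\Big),\qquad
\nu_\ell:=\omega_\ell+\sqrt{d_1\omega_\ell+\frac{nd_1d_2}{\ell}} .
\end{gather*}
For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Suppose that
\begin{align}
&\mu\ge C_\varepsilon\sigma^2K\nu_\ell\quad\text{and}\quad\gamma_1\ge C_\varepsilon\sigma^2K^2r\nu_\ell;\tag{a}\label{a}\\
&\Delta_\ab^2\ge(1+\varepsilon)\bar\Delta^2_\ab\quad\text{for all }\alpha\ne\beta;\tag{b}\label{b}\\
&\Delta_\ab^2\ge C_\varepsilon h_\ab(\gamma_1+Kr\mu)\quad\text{for all }\alpha\ne\beta.\tag{c}\label{c}
\end{align}
Then the following statements hold with probability at least $1-CKn^{-\varepsilon/2}$.
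\begin{enumerate}[label={\rm(\roman*)},itemsep=1pt]
\item The unique solution of \eqref{model} is $(Z,P,W)=(Z^*,\widehat P,Z^*\otimes\widehat P)$. Here $\widehat P$ is the projection onto the positive eigenspaces of $T:=\sum_\alpha n_\alpha\bar A_\alpha^\T\bar A_\alpha-K\gamma_2I$, and $\rank\widehat P\le r$.
\item The centroids $X_i=\bar A_{s_i}\widehat P$ satisfy $X_i=X_j$ if and only if $s_i=s_j$. Their prediction error satisfies $\sum_i\|X_i-M_{s_i}\|_F^2\le8Kr\gamma_2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{a} makes the penalties large enough to merge each cluster, and condition \eqref{c} keeps them small enough to distinguish different clusters. To meet \eqref{a} one needs $\sigma$ and upper bounds on $K$ and $r$. Condition \eqref{b} is the pairwise threshold of \cite[Theorem~3]{chenyang26} with the dimension $d_1d_2$ replaced by $rd_1$. It is what one would need if the row space of the means were known. The theorem does not assume that this row space can be estimated. The means may have arbitrarily small or large singular values, and weak directions are simply left out of $\widehat P$. By \eqref{eq:kmeans}, part (i) also identifies the global minimizer of penalized low rank $k$-means.
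\end{remark}

\subsection{Sharp Cluster Recovery for Large Samples}\label{sec:asym}
Now fix $K$ and $r$, let $n\to\infty$, and let $d_1\ge d_2\ge r$ depend on $n$ arbitrarily. Let $\Theta(\Delta)$ be the set of labels and means in \eqref{eq:lrmm} with $|n_\alpha-n/K|\le n^{2/3}$ and $\Delta_\ab\ge\Delta$ for all $\alpha\ne\beta$. Put
\begin{equation}\label{eq:cutoff}
\bar\Delta^2:=4\sigma^2\bigg(1+\sqrt{1+\frac{Krd_1}{n\log n}}\bigg)\log n .
\end{equation}

\begin{theorem}\label{thm:asym}
Fix $\varepsilon\in(0,1]$, and choose $\mu$ and $\gamma_1$ to give equality in \eqref{a} with the constant $C_{\varepsilon/2}$. There is a constant $C'=C'(K,r,\varepsilon)$ such that \eqref{model} recovers $Z^*$ with probability tending to one, uniformly over $\Theta(\Delta)$, if $\Delta^2\ge(1+\varepsilon)\bar\Delta^2$ and one of the following holds:
\begin{enumerate}[label={\rm(\roman*)},itemsep=1pt]
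\item $\ell\log^2(ed_2/\ell)\le n$ and $\Delta^2\ge C'\sigma^2\sqrt{d/(n\ell)}$;
\item $\ell=d_2$ and $\Delta^2\ge C'\sigma^2\sqrt d/n$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:regimes}
Together with the lower bounds in Section~\ref{sec:lower}, the theorem has the following consequences.
\begin{itemize}[itemsep=1pt]
\item {\bf Minimax separation.} In all dimensions, the minimax squared separation for exact recovery has order $\bar\Delta^2+\sigma^2\sqrt d/n$, and level $d_2$ attains it. If $d_2=o(n\log n)$, the second term is negligible and $\bar\Delta^2$ is the sharp cutoff.
\item {\bf The cutoff at polynomial size.} If $d=O(n\log^2n)$ or $d_2=O(\log n)$, then $\sigma^2\sqrt{d/n}=O(\bar\Delta^2)$. A bounded level therefore attains the sharp cutoff.
\item {\bf Beyond the spectral barrier.} Suppose that $\bar\Delta^2=o(\sigma^2\sqrt{d/n})$ and $\log d_2=o(\sqrt n)$, as when $d_1=d_2=n$. For every fixed $\delta>0$, a bounded level recovers all labels at $\Delta^2=\delta\sigma^2\sqrt{d/n}$. For small $\delta$, Theorem~\ref{thm:restricted}(ii) shows that methods based on the Gram matrix are then close to random guessing.
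\end{itemize}
\end{remark}

\subsection{Proof of Theorems~\ref{thm:main} and \ref{thm:asym}}\label{sec:proof}
The proofs rest on two propositions. The first controls the noise. The second reduces \eqref{model} to an inequality in $Z$ alone, in which each observation is perturbed only by noise of dimension $rd_1$.

By scaling we take $\sigma=1$. Put $Q:=I-Z^*$ and
\[
\bar E_\alpha:=\bar A_\alpha-M_\alpha,\quad R_i:=A_i-\bar A_{s_i}=\sum_jQ_{ij}E_j,\quad N_\ab:=M_\alpha-M_\beta,\quad F_\ab:=\bar E_\alpha-\bar E_\beta .
\]
Let $U$ be the projection onto the joint column space of the means, so that $\rank U\le Kr$. Let $\Pi$ be the projection onto $r$ leading eigenvectors of $T$. It depends only on the cluster averages. Define the $nd_2\times nd_2$ matrices $\Gamma$ and $\Xi$ by their blocks
\[
\Gamma_{ij}:=E_j^\T E_i-d_1\delta_{ij}I,\qquad
\Xi_{ij}:=\Pi(R_i^\T\bar E_{s_j}+\bar E_{s_j}^\T R_i)\Pi^\perp .
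\]
The order of the indices in $\Gamma$ matters. It makes $\Gamma$ the partial transpose of a centered Wishart matrix, whose norm can be much smaller than that of the centered Wishart matrix itself; compare \cite{aubrun,hss}. Let $S_k$ be the restriction of $\sum_{t=1}^k\Gamma^{(t)}$ to its invariant subspace $\R^n\otimes\Sym^k$. Finally, for $i\in\I_\alpha$ and $\beta\ne\alpha$, put
\[
H_\ab:=N_\ab+F_\ab\Pi,\qquad\tau_\ab:=\|H_\ab\|_F,\qquad\xi_{i\beta}:=2\|H_\ab^\T R_i\Pi\|_* .
\]
The next proposition is proved in Appendix~\ref{app:noise}.

\begin{proposition}\label{prop:noise}
There is an absolute constant $C_0\ge1$ such that, with $\nu:=C_0\nu_\ell$, the following hold with probability at least $1-CKn^{-\varepsilon/2}$:
\begin{gather}
\|S_k\|_2\le\sqrt{k\ell}\,\nu\quad(k\in[\ell]),\qquad\sum_iE_i^\T UE_i\preceq\nu I,\qquad\|\Xi\|_2\le\nu,\label{eq:global}\\
\max_{i\in\I_\alpha}\xi_{i\beta}\le2\tau_\ab\big(r+\sqrt{(2+\varepsilon)\log n}\big),\qquad
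\sum_{i\in\I_\alpha}\xi_{i\beta}^2\le16r^2n\tau_\ab^2\quad(\alpha\ne\beta).\label{eq:local}
\end{gather}
\end{proposition}

For a unit vector $x\in\R^n$, write $E(x):=\sum_ix_iE_i$. The bounds \eqref{eq:global} imply
\begin{equation}\label{eq:unit}
\|E(x)^\T E(x)-d_1I\|_2\le\nu,\qquad\|UE(x)\|_2^2\le\nu .
\end{equation}
The first inequality follows by testing $S_\ell$ on the vectors $x\otimes v^{\otimes\ell}$, and the second from the Cauchy--Schwarz inequality.

For a feasible point, put $z_{i\beta}:=\sum_{j\in\I_\beta}Z_{ij}$ and $z_\ab:=\sum_{i\in\I_\alpha}z_{i\beta}$. Let $\Phi^*:=\Phi(Z^*,Z^*\otimes\widehat P)=\tr T_+-\gamma_1K$. The following deterministic statement is proved in Appendix~\ref{app:gap}.

\begin{proposition}\label{prop:gap}
Suppose that \eqref{eq:global} holds, $\eta\in(0,1/10]$, and $\mu\ge7K\nu/\eta$. Then $\rank\widehat P\le r$, and every feasible point of \eqref{model} satisfies
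\[
\Phi^*-\Phi(Z,W)\ge\sum_{\alpha<\beta}z_\ab\Big[(1-4\eta)\Delta_\ab^2-h_\ab\Big(\gamma_1+\frac{6Kr\mu}{\eta^2}\Big)\Big]-\sum_i\sum_{\beta\ne s_i}z_{i\beta}\xi_{i\beta}+\gamma_1\tr(QZ).
\]
\end{proposition}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
(i) We work on the event of Proposition~\ref{prop:noise} and set $\eta=\varepsilon/100$. If $C_\varepsilon$ is large enough, then \eqref{a} and \eqref{c} give
\begin{equation}\label{eq:param}
\mu\ge\frac{7K\nu}\eta,\quad\gamma_1>64K^2r\nu,\quad h_\ab\Big(\gamma_1+\frac{6Kr\mu}{\eta^2}\Big)\le\eta\Delta_\ab^2,\quad h_\ab r\nu\le\frac{\eta^2\Delta_\ab^2}{64}.
\end{equation}
Every feasible $Z$ is positive semidefinite and entrywise nonnegative. Proposition~\ref{prop:gap} thus yields
\begin{equation}\label{eq:scalar}
\Phi^*-\Phi(Z,W)\ge\sum_{\alpha<\beta}\ \sum_{i\in\I_\alpha,\,j\in\I_\beta}Z_{ij}\big[(1-5\eta)\Delta_\ab^2-\xi_{i\beta}-\xi_{j\alpha}\big]+\gamma_1\tr(QZ).
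\end{equation}

Fix $\alpha<\beta$ and drop the subscript $\ab$. We have $F=\sqrt h\,E(x)$ for a unit vector $x$, and $N=UN$. By \eqref{eq:unit} and \eqref{eq:param},
\[
\tau^2\le\Delta^2+2\Delta\sqrt{rh\nu}+rh(d_1+\nu)\le(1+\eta)^2(\Delta^2+rhd_1).
\]
The number $\bar\Delta_\ab^2$ is the positive root of $u^2=8(u+rhd_1)\log n$. Hence \eqref{b} gives $\Delta^4\ge8(1+\varepsilon)(\Delta^2+rhd_1)\log n$, and so
\[
2\tau\sqrt{(2+\varepsilon)\log n}\le(1+\eta)\sqrt{\frac{2+\varepsilon}{2+2\varepsilon}}\,\Delta^2\le(1+\eta)\Big(1-\frac\varepsilon8\Big)\Delta^2\le(1-11\eta)\Delta^2 .
\]
Since $rh/\Delta^2\le1/\nu$, $\nu\ge rn$, and $\nu^2\ge rnd_1$, we also have
\[
r^2n\tau^2\le2r^2n(1+d_1/\nu)\Delta^2\le4r\nu\Delta^2 .
\]
In particular, $(2r\tau)^2\le16hr\nu\Delta^2\le\eta^2\Delta^4$. Now \eqref{eq:local} gives
\begin{equation}\label{eq:xi}
\max_{i\in\I_\alpha}\xi_{i\beta}\le(1-10\eta)\Delta^2,\qquad\sum_{i\in\I_\alpha}\xi_{i\beta}^2\le64r\nu\Delta^2,\qquad
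\bar\xi:=\frac1{n_\alpha}\sum_{i\in\I_\alpha}\xi_{i\beta}\le\eta\Delta^2 .
\end{equation}
The last bound follows from the second one and \eqref{eq:param}. The same bounds hold for $(\xi_{j\alpha})_{j\in\I_\beta}$ and its average $\bar\xi'$.

A single bracket in \eqref{eq:scalar} may be negative. We correct this by a rank one term, as in the dual certificates for vector $k$-means \cite{iguchi,chenyang}. Put $x_i:=\xi_{i\beta}-\bar\xi$ on $\I_\alpha$ and $y_j:=\xi_{j\alpha}-\bar\xi'$ on $\I_\beta$, and extend both vectors by zero. With $b:=(1-5\eta)\Delta^2-\bar\xi-\bar\xi'\ge\Delta^2/2$, the bracket equals
\[
b-x_i-y_j=\frac{(b-x_i)(b-y_j)}b-\frac{x_iy_j}b .
\]
By \eqref{eq:xi}, both $b-x_i$ and $b-y_j$ are at least $4\eta\Delta^2$. Moreover, $Qx=x$ and $Qy=y$, so
\[
\frac{x^\T Zy}b\le\frac{\|x\|\|y\|}b\,\|QZQ\|_2\le128r\nu\tr(QZ).
\]
Summing over the pairs $\alpha<\beta$, we find numbers $c_{ij}>0$ such that
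\[
\Phi^*-\Phi(Z,W)\ge\sum_{s_i<s_j}c_{ij}Z_{ij}+(\gamma_1-64K^2r\nu)\tr(QZ)\ge0 .
\]

Thus $\Phi^*$ is the optimal value. At any solution, $Z$ vanishes between clusters and $QZ=0$, so $Z=Z^*$. Then $0\preceq W\preceq Z^*\otimes I$ gives $(Q\otimes I)W=0$, so $W_{ij}$ depends only on $(s_i,s_j)$. These blocks vanish between clusters, and the row sums force $W=Z^*\otimes P$. The objective is then $\langle T,P\rangle-\gamma_1K$ with $0\preceq P\preceq I$. The matrix $T$ is almost surely nonsingular, because $\det T$ is a nonzero polynomial in the cluster averages. Hence $P=\widehat P$.

(ii) If two clusters had the same centroid, merging them would strictly decrease \eqref{eq:kmeans}, contrary to (i). Let $Y$ and $Y_0$ be the vertical concatenations of the matrices $\sqrt{n_\alpha}\bar A_\alpha$ and $\sqrt{n_\alpha}M_\alpha$, respectively. The definition of $\widehat P$ gives $\|Y\widehat P^\perp\|_2^2\le K\gamma_2$, and \eqref{eq:unit} gives $\|Y-Y_0\|_2^2\le K(d_1+\nu)\le K\gamma_2$. So $Y\widehat P-Y_0$ has rank at most $2r$ and spectral norm at most $2\sqrt{K\gamma_2}$. Its squared Frobenius norm is the prediction error, and the bound follows.
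\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:asym}]
We apply Theorem~\ref{thm:main} with $\varepsilon/2$. On $\Theta(\Delta)$ we have $h_\ab=(1+o(1))2K/n$, so \eqref{b} holds for large $n$. Condition \eqref{c} asks that $\Delta^2/\sigma^2$ exceed a constant times $\nu_\ell/n$. Up to a factor depending on $K$ and $r$, this ratio is at most
\[
1+\sqrt{\frac{d_1}n}+\sqrt{\frac d{n\ell}}+\frac{\sqrt d}n\log\frac{ed_2}\ell .
\]
The first two terms are $o(\bar\Delta^2/\sigma^2)$. In case (i), the fourth term is at most the third. In case (ii), the third term equals the second, and the fourth equals $\sqrt d/n$. In both cases \eqref{c} holds for large $C'$ and $n$.
\end{proof}

\section{Lower Bounds on Cluster Separation}\label{sec:lower}
In this section, we show that each requirement on $\Delta$ in Theorem~\ref{thm:asym} has a matching lower bound. We keep the setting of Section~\ref{sec:asym}. The arguments are a reduction to \cite{chenyang} and second moment calculations of the kind used in \cite{banks,kwb,lyuxia}.

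\subsection{Bounds for Arbitrary Methods}
The first theorem places no restriction on the estimator.

\begin{theorem}\label{thm:stat}
Fix $\varepsilon,\delta\in(0,1)$. For any estimator, let $\pi_n$ be the infimum over $\Theta(\Delta)$ of the probability that it returns the true partition.
\begin{enumerate}[label={\rm(\roman*)},itemsep=1pt]
\item If $\Delta^2\le(1-\varepsilon)\bar\Delta^2$, then $\pi_n\to0$.
\item If $\Delta^2\le\delta K^{-2}\sigma^2\sqrt d/n$, then $\pi_n\le\delta+o(1)$.
\end{enumerate}
\end{theorem}

\subsection{Bounds for Low-Degree and Vector Based Methods}
Let $u\in\{\pm d_1^{-1/2}\}^{d_1}$ and $v\in\{\pm d_2^{-1/2}\}^{d_2}$ be independent and uniform, and put
\begin{equation}\label{eq:prior}
M_\alpha=x_\alpha\Delta\,uv^\T,\qquad x_\alpha:=\alpha-(K+1)/2 .
\end{equation}
Let $\PP_s$ be the resulting law of the data for the label vector $s$. Let $\PP_1$ be the joint law of labels and data when $s$ is uniform on $[K]^n$. Under $\PP_1$, the parameters lie in $\Theta(\Delta)$ with probability tending to one. Let $\PP_0$ be the law of pure noise.

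\begin{theorem}\label{thm:restricted}
Fix $\delta\in(0,1)$.
\begin{enumerate}[label={\rm(\roman*)},itemsep=1pt]
\item If $\Delta^2\le\delta K^{-2}\sigma^2\sqrt{d/(nD)}$, then every polynomial $f$ of degree at most $D$ in the data satisfies $|\E_1f-\E_0f|\le\delta\sqrt{{\rm Var}_0f}$.
\item If $\Delta^2\le\delta K^{-2}\sigma^2\sqrt{d/n}$, let $\hat s\in[K]^n$ be any function of the Gram matrix $(\langle A_i,A_j\rangle)_{i,j}$. With $\PP_1$-probability tending to one, $\hat s$ agrees with $s$ in at most $(1/K+\delta)n$ positions under every relabeling of the clusters.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) with $D=\ell$ matches Theorem~\ref{thm:asym}(i) up to a constant. It is the usual low-degree evidence of hardness \cite{kwb}, and it is not a lower bound for all algorithms. It concerns testing, which \eqref{model} also solves. Indeed, under $\PP_0$ we have $\Phi=\langle\Gamma,W\rangle-\mu\tr W-\gamma_1\tr Z$ when $\sigma=1$. By the bound on $S_\ell$, the solution is then the single cluster $Z=\one\one^\T/n$ with high probability. Part (ii) covers $k$-means, spectral clustering, and the relaxation of \cite{pengwei} on vectorized data, as well as sum-of-norms clustering with weights based on distances.
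\end{remark}

\subsection{Proof of Theorems~\ref{thm:stat} and \ref{thm:restricted}}
Take $\sigma=1$. Suppose that the data are a random signal $\mathbf M$ plus standard Gaussian noise, and let $\mathbf M'$ be an independent copy of $\mathbf M$. The likelihood ratio $\mathcal L$ with respect to $\PP_0$, and its projection $\mathcal L^{\le D}$ onto polynomials of degree at most $D$, satisfy \cite{kwb}
\begin{equation}\label{eq:ldlr}
\E_0\mathcal L^2=\E e^{\langle\mathbf M,\mathbf M'\rangle},\qquad\E_0(\mathcal L^{\le D})^2=\sum_{k=0}^D\frac{\E\langle\mathbf M,\mathbf M'\rangle^k}{k!}.
\end{equation}
A sum of $m$ independent symmetric variables bounded by $c$ has vanishing odd moments, and its $2j$-th moment is at most $(2j-1)!!\,(mc^2)^j$. We also use $((2j-1)!!)^2\le(2j)!$, and we write $\vartheta:=\Delta^2\sum_ix_{s_i}^2\le nK^2\Delta^2/4$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:stat}]
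(i) We use \cite[Theorem~2.3]{chenyang}. It concerns Gaussian mixtures in $\R^p$ with $K\le\log n$ clusters of sizes $(1+O(\sqrt{K\log n/n}))n/K$ and separation at least $\Delta$. If
\[
\Delta^2\le4(1-\varepsilon)\Big(1+\sqrt{1+Kp/(n\log n)}\Big)\log n,
\]
then every estimator of the labels has worst-case success probability $O(K/n)$. Take $p=rd_1$. Place such vectors in the first $r$ columns of $A_i$, and fill the other columns with independent noise. For large $n$, this gives an instance in $\Theta(\Delta)$. Numbering the estimated clusters at random turns an estimator of the partition into an estimator of the labels, at the cost of a factor $K!$. Hence $\pi_n\to0$.

(ii) For $\PP_s$ we have $\langle\mathbf M,\mathbf M'\rangle=\vartheta\langle u,u'\rangle\langle v,v'\rangle$ and $\vartheta^2/d\le\delta^2/16$. By \eqref{eq:ldlr}, $\E_0\mathcal L^2-1\le\sum_{j\ge1}(\vartheta^2/d)^j\le\delta^2$. Each $\PP_s$ is therefore within total variation distance $\delta$ of $\PP_0$. If $m$ is the number of admissible partitions, averaging over them gives $\pi_n\le\delta+1/m$, and $m\to\infty$.
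\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:restricted}]
(i) For $\PP_1$ we have $\langle\mathbf M,\mathbf M'\rangle=\Delta^2(\sum_ix_{s_i}x_{s_i'})\langle u,u'\rangle\langle v,v'\rangle$. Thus
\[
\E_0(\mathcal L^{\le D})^2-1\le\sum_{1\le j\le D/2}\frac{((2j-1)!!)^3}{(2j)!}\Big(\frac{nK^4\Delta^4}{16d}\Big)^j\le\sum_{j\ge1}\Big(\frac{DnK^4\Delta^4}{16d}\Big)^j\le\delta^2 .
\]
The claim follows from $\E_1f-\E_0f=\E_0[(\mathcal L^{\le D}-1)(f-\E_0f)]$.

(ii) By rotation invariance of the noise, the law of the Gram matrix given $s$ does not change if $uv^\T$ in \eqref{eq:prior} is replaced by a matrix with independent uniform entries $\pm d^{-1/2}$. After this replacement, \eqref{eq:ldlr} gives $\E_0\mathcal L^2\le e^{\vartheta^2/(2d)}\le e^{\delta^2n/32}$ for each $s$. Let $\mathcal A_s$ be the event that the agreement with $s$ exceeds $(1/K+\delta)n$ under some relabeling. By Hoeffding's inequality, the average of $\PP_0(\mathcal A_s)$ over $s$ is at most $K!\,e^{-2\delta^2n}$. By the Cauchy--Schwarz inequality, the average of $\PP_s(\mathcal A_s)$ is at most $(K!\,e^{\delta^2n/32-2\delta^2n})^{1/2}$, which tends to zero.
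\end{proof}

\section{Conclusion}\label{sec:conclusion}
We constructed a hierarchy of convex relaxations of low rank $k$-means and proved that it recovers the clusters of a low rank Gaussian mixture exactly. For a fixed number of balanced clusters and a fixed rank, the required separation matches the low-degree bound level by level, and reaches the minimax bound at the last level. Several questions remain. We determined the minimax separation only up to a constant when $d_2\gtrsim n\log n$. The dependence of \eqref{a} and \eqref{c} on $K$ and $r$ is polynomial, and we do not claim that it is optimal. Finally, even the first level involves matrices of order $nd_2$, so large data sets will require a solver that exploits the low rank of the solution, as the algorithm of \cite{linzhang} does for lrCC.

\appendix
\section{Auxiliary Results}
\subsection{Spectral Norm of the Extended Noise Matrix}
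The following bound holds for all dimensions and all levels, with no logarithmic factor in its leading term. We use the moment method. Bounding each term of a Wick expansion by row and column norms is an idea from \cite{ht,buchholz}.

\begin{lemma}\label{lem:norm}
With probability at least $1-1/n$, we have $\|S_k\|_2\le C\sqrt{k\ell}\,\nu_\ell$ for all $k\in[\ell]$.
\end{lemma}

\begin{proof}
Fix $k$ and an even integer $q\ge2$. Put $\Lambda:=(d_2+k-1)/k\in[1,2d_2/k]$ and $m_k:=\dim\Sym^k\le(2ed_2/k)^k$.

{\bf Reduction to complex noise.} Let $\widetilde E_i:=(E_i+\sqrt{-1}E_i')/\sqrt2$, where the $E_i'$ form an independent copy of the noise. Define the Hermitian operator $\widetilde S$ like $S_k$, using the blocks $\widetilde E_j^*\widetilde E_i-d_1\delta_{ij}I$. Its conditional expectation given $(E_i)$ is $S_k/2$. Jensen's inequality gives $\E\|S_k\|_2^q\le2^q\,\E\tr\widetilde S^q$.

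{\bf Wick expansion.} The space $\Sym^k$ has an orthonormal basis $(f_\kappa)$ of normalized symmetrized basis tensors, indexed by multi-indices with $|\kappa|=k$. For $a\in[d_2]$, define $c_a:\Sym^k\to\Sym^{k-1}$ by $c_af_\kappa=\sqrt{\kappa_a}f_{\kappa-e_a}$. This is $\sqrt k$ times the contraction of the first factor with $e_a$. We have
\begin{equation}\label{eq:ccr}
\sum_ac_a^*c_a=kI,\qquad\sum_ac_ac_a^*=k\Lambda I,
\end{equation}
and the $(i,j)$ block of $\widetilde S$ is
\[
\sum_{u\in[d_1]}\ \sum_{a,b\in[d_2]}\Big(\overline{(\widetilde E_j)_{ua}}(\widetilde E_i)_{ub}-\delta_{ij}\delta_{ab}\Big)c_a^*c_b .
\]
Expand $\tr\widetilde S^q$, giving the $t$-th factor the indices $(i_t,i_{t+1},u_t,a_t,b_t)$, where $i_{q+1}=i_1$. Wick's formula pairs the unconjugated variable in factor $t$ with the conjugated variable in factor $\rho(t)$, for a permutation $\rho$ of $[q]$. The centering removes all permutations with a fixed point. The pairing forces $i_t=i_{\rho(t)+1}$, $u_t=u_{\rho(t)}$, and $b_t=a_{\rho(t)}$. Let $\zeta$ be the cycle $t\mapsto t+1$ modulo $q$, and let $\cyc$ count cycles. Summing over permutations without fixed points,
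\[
\E\tr\widetilde S^q=\sum_\rho n^{\cyc(\zeta\rho)}d_1^{\cyc(\rho)}\tr V_\rho,\qquad
V_\rho:=\sum_{a_1,\dots,a_q}c_{a_1}^*c_{a_{\rho(1)}}\cdots c_{a_q}^*c_{a_{\rho(q)}} .
\]

{\bf Bound for $V_\rho$.} Each index occurs twice in the product. Read the product from right to left. At the first occurrence of an index, apply the column operator $(c_a)_a$ or $(c_a^*)_a$, which stores the index in a new tensor factor. At the second occurrence, apply the corresponding row operator, which sums over that factor. This writes $V_\rho$ as a product of $2q$ such operators, each tensored with an identity. By \eqref{eq:ccr}, the two norms associated with an index $a$ have product $k\Lambda$ if $c_a$ stands to the left of $c_a^*$, and product $k$ otherwise. Hence
\[
\|V_\rho\|_2\le k^q\Lambda^{\exc(\rho)},\qquad\exc(\rho):=|\{t\mid\rho(t)>t\}| .
\]

{\bf Summation over permutations.} Put $g:=\cyc(\rho)$ and $g':=\cyc(\zeta\rho)-1$. Since $\rho$ has no fixed points, $g\le q/2$. The triangle inequality for the transposition distance gives $g+g'\le q$. The largest element $t$ of a cycle of $\rho$ satisfies $\rho(t)<t$. So does the largest element $t$ of a cycle of $\zeta\rho$, unless $\rho(t)=q$. Therefore $\exc(\rho)\le q-w$, where $w:=\max\{g,g'\}$.

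Let $n':=\max\{n,q\}$, $d':=\max\{d_1,q\}$, and $y:=\max\{n',\sqrt{n'd'\Lambda},q\Lambda\}$. Then
\[
\Big(\frac nq\Big)^{g'}\Big(\frac{d_1}q\Big)^g\Lambda^{q-w}\le
\begin{cases}
(n'd'\Lambda/q^2)^w\Lambda^{q-2w},&g'\le q/2,\\
(n'/q)^{2g'-q}(n'd'\Lambda/q^2)^{q-g'},&g'>q/2,
\end{cases}
\]
and both expressions are at most $(y/q)^q$. For a standard complex Gaussian $q\times q$ matrix $G$, Wick's formula and Gaussian concentration give
\[
\sum_\rho q^{g+g'}\le q^{-1}\E\tr(GG^*)^q\le\E\|G\|_2^{2q}\le(Cq)^q .
\]
Combining these estimates, we obtain $\E\|S_k\|_2^q\le nm_k(Cky)^q$.

{\bf Choice of $q$.} Let $q$ be the least even integer with $q\ge k+\log(n^2m_k)$. By Markov's inequality, $\|S_k\|_2\lesssim ky$ except with probability $e^{-k}/n$. These probabilities sum to less than $1/n$. It remains to show that $\sqrt{k/\ell}\,y\lesssim\nu_\ell$.

Write $L_k:=\log(ed_2/k)$. We have $q\lesssim\log n+kL_k$ and $kL_k\le\ell L_\ell\le d_2$. Thus $n'\lesssim n+\ell L_\ell\lesssim\nu_\ell$ and $d'\lesssim d_1+\log n$. Next,
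\[
\frac k\ell\,n'd'\Lambda\lesssim(d_1+\log n)\Big(\frac{nd_2}\ell+d_2L_\ell\Big)\lesssim\nu_\ell^2 .
\]
The last step is immediate if $d_1\ge\log n$. Otherwise $d_2\le\log n$, and the middle expression is $O(n^2)$. Finally, $\sqrt{k/\ell}\,L_k\le L_\ell+\sqrt{k/\ell}\log(\ell/k)\le2L_\ell$, so
\[
\sqrt{k/\ell}\;q\Lambda\lesssim\frac{d_2\log n}{\sqrt\ell}+d_2L_\ell\lesssim\nu_\ell .\qedhere
\]
\end{proof}

\subsection{Localization to a Subspace}
Tightness requires a noise bound that vanishes when a feasible point has no mass outside the range of $\Pi$. The next lemma provides it, using the norms of $S_k$ for all $k\le\ell$.

\begin{lemma}\label{lem:local}
Suppose that $\|S_k\|_2\le\sqrt{k\ell}\,\nu$ for all $k\in[\ell]$. Let $\Pi$ be any projection on $\R^{d_2}$, and put $\Gamma_\perp:=(I\otimes\Pi^\perp)\Gamma(I\otimes\Pi^\perp)$. Then, for all $\varphi,\psi\in\R^n\otimes\Sym^\ell$,
\[
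|\langle\varphi,\Gamma_\perp^{(1)}\psi\rangle|\le\nu\,\|\varphi\|\,\|(I\otimes\Pi^\perp)^{(1)}\psi\| .
\]
\end{lemma}

\begin{proof}
For $J\subseteq[\ell]$, obtain $\psi_J$ from $\psi$ by applying $\Pi^\perp$ to the copies of $\R^{d_2}$ indexed by $J$, and $\Pi$ to the other copies. Define $\varphi_J$ in the same way. These are orthogonal decompositions of $\psi$ and $\varphi$. By symmetry,
\[
\ell\,\langle\varphi,\Gamma_\perp^{(1)}\psi\rangle=\sum_{t=1}^\ell\langle\varphi,\Gamma_\perp^{(t)}\psi\rangle=\sum_J\Big\langle\varphi_J,\sum_{t\in J}\Gamma^{(t)}\psi_J\Big\rangle .
\]
The vector $\psi_J$ is symmetric in the copies indexed by $J$, so $\sum_{t\in J}\Gamma^{(t)}$ acts on it as $S_{|J|}\otimes I$. The right-hand side is therefore bounded in absolute value by
\[
\nu\sqrt\ell\sum_J\sqrt{|J|}\,\|\varphi_J\|\|\psi_J\|\le\nu\sqrt\ell\,\|\varphi\|\Big(\sum_J|J|\,\|\psi_J\|^2\Big)^{1/2}.
\]
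The last sum equals $\ell\,\|(I\otimes\Pi^\perp)^{(1)}\psi\|^2$, which proves the claim.
\end{proof}

\section{Proofs of Propositions}
\subsection{Proof of Proposition~\ref{prop:noise}}\label{app:noise}
The bounds on $S_k$ are given by Lemma~\ref{lem:norm}. The matrix $\sum_iE_i^\T UE_i$ is the Gram matrix of a standard Gaussian matrix with $d_2$ columns and at most $Krn$ rows. Except with probability $e^{-n/2}$, its norm is at most $(\sqrt{Krn}+\sqrt{d_2}+\sqrt n)^2\lesssim\omega_\ell$.

Put $G_\beta:=\sqrt{n_\beta}\bar E_\beta$. The matrix $G:=[G_1,\dots,G_K]$ is standard Gaussian of size $d_1\times Kd_2$. Hence $\|G\|_2\lesssim\sqrt{d_1}+\sqrt{\omega_\ell}$ except with probability $e^{-n/2}$. From now on we condition on $G$, which fixes $\Pi$ and all $H_\ab$. The family $(R_i)$ is independent of $G$ and is a projection of a standard Gaussian vector.

The norm of $\Xi$ equals that of the matrix with blocks $\Pi(R_i^\T G_\beta+G_\beta^\T R_i)\Pi^\perp$, where $i\in[n]$ and $\beta\in[K]$. In a basis of the range of $\Pi$, this is an $nr\times Kd_2$ matrix. It depends linearly on $(R_i)$, with Lipschitz constant at most $2\|G\|_2$ in the Frobenius norm. It is therefore Gaussian with covariance at most $4\|G\|_2^2I$. Adding an independent Gaussian matrix to make the covariance equal to this bound can only increase the expected norm. Thus, except with probability $e^{-n/2}$,
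\[
\|\Xi\|_2\le2\|G\|_2(\sqrt{nr}+\sqrt{Kd_2}+\sqrt n)\lesssim\sqrt{d_1\omega_\ell}+\omega_\ell\le\nu_\ell .
\]

For $i\in\I_\alpha$ we have $\E\xi_{i\beta}^2\le4r\,\E\|H_\ab^\T R_i\Pi\|_F^2\le4r^2\tau_\ab^2$. Since $\|XY\|_*\le\|X\|_F\|Y\|_F$, both $\xi_{i\beta}$ and $(\sum_{i\in\I_\alpha}\xi_{i\beta}^2)^{1/2}$ are $2\tau_\ab$-Lipschitz functions of $(R_i)$. Their means are at most $2r\tau_\ab$ and $2r\tau_\ab\sqrt n$, respectively. We apply Gaussian concentration with $t=\sqrt{(2+\varepsilon)\log n}$ to the first and with $t=\sqrt n$ to the second. This gives \eqref{eq:local} except with probability $Kn^{-\varepsilon/2}+K^2e^{-n/2}$. Since $K\le n$, all the exceptional probabilities add up to at most $CKn^{-\varepsilon/2}$. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}
Fix a feasible point. Let $W_{i\beta}:=\sum_{j\in\I_\beta}W_{ij}$ and $W_\ab:=\sum_{i\in\I_\alpha}W_{i\beta}$. The constraints give $W_{ij}=W_{ji}$, $0\preceq W_{i\beta}\preceq z_{i\beta}I$, and $0\preceq P\preceq I$. The matrix $W':=Z\otimes I-W$ is positive semidefinite, has symmetric blocks, and has block row sums $I-P$. We write
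\[
t_W:=\langle Q\otimes I,W\rangle,\qquad p:=\langle\Pi^\perp,P\rangle,\qquad L:=\sum_{\alpha<\beta}z_\ab\Delta_\ab^2,\qquad\bar z:=\sum_{\alpha<\beta}h_\ab z_\ab .
\]
All four quantities are nonnegative.

{\bf Expansion of the objective.} Let $Y_1,\dots,Y_K\in\R^{d_1\times d_2}$ and $O\in\R^{d_2\times d_2}$. The row sum constraint and the relations $\sum_{i\in\I_\alpha}R_i=0$ give
\begin{align}
\sum_{i,j}\tr(Y_{s_i}W_{ij}Y_{s_j}^\T)&=\Big\langle\sum_\alpha n_\alpha Y_\alpha^\T Y_\alpha,P\Big\rangle-\sum_{\alpha<\beta}\big\langle(Y_\alpha-Y_\beta)^\T(Y_\alpha-Y_\beta),W_\ab\big\rangle,\label{eq:I1}\\
\sum_{i,j}\tr(R_iOW_{ij}Y_{s_j}^\T)&=-\sum_i\sum_{\beta\ne s_i}\tr\big(R_iOW_{i\beta}(Y_{s_i}-Y_\beta)^\T\big),\label{eq:I2}\\
\sum_{i,j}Z^*_{ij}W_{ij}&=KP-\sum_{\alpha<\beta}h_\ab W_\ab .\label{eq:I3}
\end{align}
In the same way, $\tr(Z^*Z)=K-\bar z$. Since $Z^*\succeq\one\one^\T/n$ and $W\succeq0$, the left-hand side of \eqref{eq:I3} dominates $n^{-1}\sum_{i,j}W_{ij}=P$. Splitting $\tr W_\ab$ along $\Pi$ and $\Pi^\perp$, we deduce the first of the following bounds; the second is immediate from \eqref{eq:I3}:
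\begin{equation}\label{eq:mass}
\sum_{\alpha<\beta}h_\ab\tr W_\ab\le r\bar z+(K-1)p,\qquad\langle Z^*\otimes\Pi^\perp,W\rangle\le Kp .
\end{equation}
For every $nd_2\times nd_2$ matrix $V$ whose blocks are symmetric,
\begin{equation}\label{eq:pt}
\sum_{i,j}\tr(E_iV_{ij}E_j^\T)=\langle\Gamma,V\rangle+d_1\tr V .
\end{equation}
Take $V=(Q\otimes I)W(Q\otimes I)$, which belongs to $\mathcal C_\ell$ and has trace $t_W$. By \eqref{eq:cone} and $\|S_\ell\|_2\le\ell\nu$, we obtain $\sum_{i,j}\tr(R_iW_{ij}R_j^\T)\le(d_1+\nu)t_W$. Substituting $A_i=\bar A_{s_i}+R_i$ into $\Phi$ now gives
\begin{equation}\label{eq:expand}
\Phi^*-\Phi(Z,W)\ge\mathcal S-2\X-\gamma_1\bar z+\gamma_1\tr(QZ)+(\mu-\nu)t_W,
\end{equation}
where
\begin{align*}
\mathcal S&:=\langle T_+,I-P\rangle+\langle T_-,P\rangle+\sum_{\alpha<\beta}\big\langle(N_\ab+F_\ab)^\T(N_\ab+F_\ab)-\gamma_2h_\ab I,\,W_\ab\big\rangle,\\
\X&:=\sum_{i,j}\tr(R_iW_{ij}\bar A_{s_j}^\T).
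\end{align*}

{\bf Bound for $\mathcal S$.} Put $\theta:=2\nu/\eta<\mu$. If $N=UN$ and $x$ is a unit vector, then \eqref{eq:unit} and Young's inequality give
\[
\pm\big[(N+E(x))^\T(N+E(x))-N^\T N-d_1I\big]\preceq\eta N^\T N+\theta I .
\]
With $B:=\sum_\alpha n_\alpha M_\alpha^\T M_\alpha$, it follows that
\begin{gather}
(1-\eta)B-2K\mu I\preceq T\preceq(1+\eta)B-K(\mu-\theta)I,\label{eq:T}\\
(N_\ab+F_\ab)^\T(N_\ab+F_\ab)-\gamma_2h_\ab I\succeq(1-\eta)N_\ab^\T N_\ab-h_\ab(\mu+\theta)I.\notag
\end{gather}
Since $\rank B\le r$, the upper bound in \eqref{eq:T} shows that $\rank\widehat P\le r$ and $T_-\succeq K(\mu-\theta)\Pi^\perp$. Using \eqref{eq:mass}, we get
\begin{equation}\label{eq:S1}
\mathcal S\ge\langle T_+,I-P\rangle+(1-\eta)\sum_{\alpha<\beta}\langle N_\ab^\T N_\ab,W_\ab\rangle-2r\mu\bar z+(\mu-2K\theta)p .
\end{equation}

The blocks $W_\ab$ could avoid the signal directions. We show that $\langle T_+,I-P\rangle$ pays for this. Let $\Omega$ be the spectral projection of $T$ for the interval $(2K\mu/\eta,\infty)$. The lower bound in \eqref{eq:T} gives
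\begin{equation}\label{eq:strong}
(1-\eta)^2\Omega B\Omega\preceq(1-\eta^2)T_+\preceq T_+,\qquad(1-\eta)\Omega^\perp B\Omega^\perp\preceq(4K\mu/\eta)I .
\end{equation}
We have $N_\ab^\T N_\ab\preceq h_\ab B$ by the Cauchy--Schwarz inequality, and $\rank N_\ab\le r$. Therefore $(1-\eta)\|N_\ab\Omega^\perp\|_F^2\le4Kr\mu h_\ab/\eta$. Next, apply $\|X+Y\|_F^2\ge(1-\eta)\|X\|_F^2-(\eta^{-1}-1)\|Y\|_F^2$ with $X=N_\ab\Omega W_\ab^{1/2}$ and $Y=N_\ab\Omega^\perp W_\ab^{1/2}$. Since $W_\ab=z_\ab I-W'_\ab\preceq z_\ab I$, this yields
\[
\langle N_\ab^\T N_\ab,W_\ab\rangle\ge(1-\eta)\big[z_\ab\Delta_\ab^2-\langle\Omega N_\ab^\T N_\ab\Omega,W'_\ab\rangle\big]-\eta^{-1}z_\ab\|N_\ab\Omega^\perp\|_F^2 .
\]
Identity \eqref{eq:I1} also holds with $(W',I-P)$ in place of $(W,P)$, and its left-hand side is nonnegative because $W'\succeq0$. Taking $Y_\alpha=M_\alpha\Omega$ and using \eqref{eq:strong}, we find
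\[
(1-\eta)^2\sum_{\alpha<\beta}\langle\Omega N_\ab^\T N_\ab\Omega,W'_\ab\rangle\le(1-\eta)^2\langle\Omega B\Omega,I-P\rangle\le\langle T_+,I-P\rangle .
\]
Inserting these estimates into \eqref{eq:S1} gives
\begin{equation}\label{eq:S2}
\mathcal S\ge(1-2\eta)L-6Kr\mu\eta^{-2}\bar z+(\mu-2K\theta)p .
\end{equation}

{\bf Bound for $\X$.} We split $\X=\X_1+\X_2+\X_3+\X_4$, where
\begin{align*}
\X_1&:=\sum_{i,j}\tr\big(R_i\Pi W_{ij}(M_{s_j}+\bar E_{s_j}\Pi)^\T\big),&
\X_2&:=\sum_{i,j}\tr(R_i\Pi^\perp W_{ij}M_{s_j}^\T),\\
\X_3&:=\sum_{i,j}\tr\big(R_i(\Pi W_{ij}\Pi^\perp+\Pi^\perp W_{ij}\Pi)\bar E_{s_j}^\T\big),&
\X_4&:=\sum_{i,j}\tr(R_i\Pi^\perp W_{ij}\Pi^\perp\bar E_{s_j}^\T).
\end{align*}
By \eqref{eq:I2} and $\|W_{i\beta}\|_2\le z_{i\beta}$, we have $2|\X_1|\le\sum_i\sum_{\beta\ne s_i}z_{i\beta}\xi_{i\beta}$.

For $\X_2$ we again use \eqref{eq:I2}. If $i\in\I_\alpha$, then $N_\ab=UN_\ab$ and $0\preceq W_{i\beta}\preceq z_{i\beta}I$ imply
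\[
2|\tr(R_i\Pi^\perp W_{i\beta}N_\ab^\T)|\le\eta z_{i\beta}\Delta_\ab^2+\eta^{-1}\langle R_i^\T UR_i,\Pi^\perp W_{i\beta}\Pi^\perp\rangle .
\]
We have $\sum_{\beta\ne s_i}W_{i\beta}\preceq P$ and $\sum_iR_i^\T UR_i\preceq\sum_iE_i^\T UE_i\preceq\nu I$. Hence $2|\X_2|\le2\eta L+\nu p/\eta$.

The symmetry of the blocks of $W$ gives $\X_3=\langle\Xi,W\rangle$. Moreover, $\Xi=(Q\otimes I)\Xi(Z^*\otimes\Pi^\perp)$. By \eqref{eq:global} and \eqref{eq:mass},
\[
|\X_3|\le\|\Xi\|_2\,\|(Q\otimes I)W^{1/2}\|_F\,\|(Z^*\otimes\Pi^\perp)W^{1/2}\|_F\le\nu\sqrt{Kp\,t_W}.
\]

For $\X_4$, apply \eqref{eq:pt} to $V=(Q\otimes\Pi^\perp)W(Z^*\otimes\Pi^\perp)$. Its blocks are symmetric, and its trace is zero because $Z^*Q=0$. With $\Psi$ as in \eqref{eq:cone}, and with $Q$ and $Z^*$ acting on the factor $\R^n$, we get
\[
\X_4=\langle\Gamma,V\rangle=\sum_{\psi\in\Psi}\langle Q\psi,\Gamma_\perp^{(1)}Z^*\psi\rangle .
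\]
Lemma~\ref{lem:local}, the Cauchy--Schwarz inequality, and \eqref{eq:mass} give
\[
|\X_4|\le\nu\sqrt{t_W\,\langle Z^*\otimes\Pi^\perp,W\rangle}\le\nu\sqrt{Kp\,t_W}.
\]
Altogether,
\begin{equation}\label{eq:X}
2|\X|\le\sum_i\sum_{\beta\ne s_i}z_{i\beta}\xi_{i\beta}+2\eta L+\nu p/\eta+2\nu(t_W+Kp).
\end{equation}

Finally, substitute \eqref{eq:S2} and \eqref{eq:X} into \eqref{eq:expand}. The coefficient of $t_W$ is $\mu-3\nu\ge0$. The coefficient of $p$ is $\mu-2K\theta-\nu/\eta-2K\nu\ge\mu-7K\nu/\eta\ge0$. Dropping these two terms gives the stated inequality. \qed

\begin{thebibliography}{99}\small
\bibitem{aubrun} G.~Aubrun, \emph{Partial transposition of random states and non-centered semicircular distributions}, Random Matrices Theory Appl., 1 (2012), 1250001.
\bibitem{banks} J.~Banks, C.~Moore, N.~Verzelen, R.~Vershynin, and J.~Xu, \emph{Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization}, arXiv:1607.05222.
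\bibitem{buchholz} A.~Buchholz, \emph{Operator Khintchine inequality in non-commutative probability}, Math. Ann., 319 (2001), pp.~1--16.
\bibitem{chenyang26} J.~Chen and Y.~Yang, \emph{Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components}, arXiv:2612.33677.
\bibitem{chenyang} X.~Chen and Y.~Yang, \emph{Cutoff for exact recovery of Gaussian mixture models}, IEEE Trans. Inform. Theory, 67 (2021); numbering as in arXiv:2001.01194.
\bibitem{dps} A.~C. Doherty, P.~A. Parrilo, and F.~M. Spedalieri, \emph{Complete family of separability criteria}, Phys. Rev. A, 69 (2004), 022308.
\bibitem{ht} U.~Haagerup and S.~Thorbj{\o}rnsen, \emph{Random matrices and $K$-theory for exact $C^*$-algebras}, Doc. Math., 4 (1999), pp.~341--450.
\bibitem{hocking} T.~D. Hocking, A.~Joulin, F.~Bach, and J.-P. Vert, \emph{Clusterpath: an algorithm for clustering using convex fusion penalties}, in Proc. ICML, 2011.
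\bibitem{hss} S.~B. Hopkins, J.~Shi, and D.~Steurer, \emph{Tensor principal component analysis via sum-of-squares proofs}, in Proc. COLT, 2015.
\bibitem{iguchi} T.~Iguchi, D.~G. Mixon, J.~Peterson, and S.~Villar, \emph{Probably certifiably correct $k$-means clustering}, Math. Program., 165 (2017), pp.~605--642.
\bibitem{kotharixu} P.~K. Kothari and J.~Xu, \emph{Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices}, arXiv:2510.03061.
\bibitem{kwb} D.~Kunisky, A.~S. Wein, and A.~S. Bandeira, \emph{Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio}, arXiv:1907.11636.
\bibitem{lancien} C.~Lancien, \emph{$k$-extendibility of high-dimensional bipartite quantum states}, arXiv:1504.06459.
\bibitem{li} Z.~Li, \emph{A smooth computational transition in tensor PCA}, arXiv preprint, 2025.
\bibitem{linzhang} M.~Lin and Y.~Zhang, \emph{Low rank convex clustering for matrix-valued observations}, arXiv:2412.17328.
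\bibitem{lindsten} F.~Lindsten, H.~Ohlsson, and L.~Ljung, \emph{Clustering using sum-of-norms regularization: with application to particle filter output computation}, in Proc. IEEE Statistical Signal Processing Workshop, 2011.
\bibitem{lyuxia} Z.~Lyu and D.~Xia, \emph{Optimal clustering by Lloyd's algorithm for low-rank mixture model}, arXiv:2207.04600.
\bibitem{lyuxia2} Z.~Lyu and D.~Xia, \emph{Optimal estimation and computational limit of low-rank Gaussian mixtures}, Ann. Statist., 51 (2023); arXiv:2201.09040.
\bibitem{ndaoud} M.~Ndaoud, \emph{Sharp optimal recovery in the two component Gaussian mixture model}, Ann. Statist., 50 (2022); arXiv:1812.08078.
\bibitem{pengwei} J.~Peng and Y.~Wei, \emph{Approximating K-means-type clustering via semidefinite programming}, SIAM J. Optim., 18 (2007), pp.~186--205.
\bibitem{sun} D.~Sun, K.-C. Toh, and Y.~Yuan, \emph{Convex clustering: model, theoretical guarantee and efficient algorithm}, J. Mach. Learn. Res., 22 (2021).
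\bibitem{vershynin} R.~Vershynin, \emph{Introduction to the non-asymptotic analysis of random matrices}, in Compressed Sensing: Theory and Applications, Cambridge University Press, 2012.
\bibitem{wem} A.~S. Wein, A.~El Alaoui, and C.~Moore, \emph{The Kikuchi hierarchy and tensor PCA}, in Proc. FOCS, 2019.
\bibitem{zhouchen} Y.~Zhou and Y.~Chen, \emph{Heteroskedastic tensor clustering}, arXiv:2311.02306.
\end{thebibliography}
\end{document}
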